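# A Jump in the Minimax Error of Strongly Convex and Smooth Stackelberg Games with Inexact Best Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Han showed that a Stackelberg leader can approximately minimize a strongly convex and smooth cost from $\varepsilon$-inexact best responses, under a bounded sensitivity assumption and a smallness condition on $\varepsilon$. Their experiments suggested that the smallness condition may be unnecessary. We show that it marks a threshold of the problem itself. With $n$ leader variables and $N\le e^n$ queries, the threshold for the suitably normalized inexactness is of order $\tau=\log N/n$ for deterministic leaders and $\tau=\sqrt{\log N/n}$ for randomized leaders. Below it, the minimax error is of order $\varepsilon^2$. Above it, the minimax error is of order $\varepsilon^2/(\tau+\gamma)^2$. Here $\gamma=\max\{1-\kappa R_1,0\}$, where $\kappa$ is the sensitivity constant and $R_1$ is the Lipschitz constant of the best response. Both errors are capped by the squared initial distance. The bounds match up to constant factors when the condition numbers are fixed and exceed an absolute constant, the follower has at least $n+1$ variables, and $N$ is at least $n^2$ times a squared logarithmic factor. Under two further restrictions, a follower with one variable suffices.

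## I. Introduction

In many Stackelberg games, the leader knows her own cost but can learn about the follower only by acting and watching his reaction. That reaction is rarely optimal. The leader therefore needs to know how much accuracy is lost when each response may be off by $\varepsilon$.

Li and Han [1] studied this question when the leader's cost under the best response is strongly convex and smooth. They introduced *bounded sensitivity*: the derivative of the leader's cost in the follower's action is at most $\kappa$ times the total gradient in norm. Their finite-difference method converges linearly to a neighborhood of the optimum if $\varepsilon$ is small. For coordinate differences, their condition requires $\kappa^2R_2\varepsilon<1/n$, where $R_2$ bounds the curvature of the best response. They proved no lower bound. Maheshwari et al. [2] gave a related method that finds approximate stationary points when the followers use a convergent adaptation rule.

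The closest lower bounds concern minimization from noisy function values. Singer and Vondrák [3] and Risteski and Li [4] showed that small errors can conceal the minimizer of a convex function. For randomized methods on smooth strongly convex functions, Pasechnyuk-Vilensky et al. [5] determined the tolerable noise up to a factor $\sqrt{\log N}$ in suitable parameter ranges. Loginov et al. [6] did so under higher smoothness. We borrow from this literature the idea of hiding the minimizer in a direction nearly orthogonal to all queries.

These results do not settle the Stackelberg problem. The leader sees a vector response and knows how it enters her cost, so she can do much better than function values allow. Bounded sensitivity is also a strong restriction on hard instances. It forces every optimum to be a critical point of a function that the leader already knows.

*Contribution.* We determine the minimax error in the model of [1] up to constant factors, except when $\kappa^2R_2\varepsilon$ is within a constant factor of $\tau$. Theorem 1 assumes fixed, sufficiently large condition numbers, at least $n+1$ follower variables, and a budget of roughly $n^2$ queries or more. For a large initial distance, it shows the following.

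1. If $\kappa R_1\ge1$, the error jumps from order $\varepsilon^2$ to order $\varepsilon^2/\tau^2$ as $\kappa^2R_2\varepsilon$ crosses that window. For a deterministic leader with polynomially many queries, the jump is by a factor of order $n^2/\log^2n$. It occurs within a factor of order $\log n$ of the restriction $\kappa^2R_2\varepsilon<1/n$.
2. Randomization moves the threshold from $\log N/n$ to $\sqrt{\log N/n}$, and no further.
3. If $1-\kappa R_1\ge\tau$, the error above the threshold is of order $\varepsilon^2/(1-\kappa R_1)^2$. It is attained by a leader who ignores her influence on the follower.

Theorem 2 extends the result to a scalar follower when $\kappa R_1$ and the initial distance are large enough. The main new ingredient is the family of games in Proposition 4.

## II. Background: Stackelberg Games

The leader plays $x\in\mathbb R^n$, where $n\ge2$, and the follower plays $y\in\mathbb R^m$. The leader's cost $f_1$ is continuously differentiable, and she wants to minimize
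$$f(x)\triangleq f_1(x,r(x)),\qquad r(x)=\arg\min_y f_2(x,y).$$
Every map $r$ is the best response for $f_2=\|y-r(x)\|^2$, so we identify a game with the pair $(f_1,r)$. We write $D_1f_1$ and $D_2f_1$ for the partial gradients, so that $\nabla f=D_1f_1+Dr^\top D_2f_1$. The following assumptions are those of [1], together with a bound on the initial distance.

**Assumption 1.** For every $x$, the maps $D_1f_1(x,\cdot)$ and $D_2f_1(x,\cdot)$ have Lipschitz constants $L_x$ and $L_y$.

**Assumption 2.** The derivative $Dr$ exists, has norm at most $R_1$, and is $R_2$-Lipschitz.

**Assumption 3** (Bounded sensitivity)**.** For some $\kappa>0$ and every $x$, we have $\|D_2f_1(x,r(x))\|\le\kappa\|\nabla f(x)\|$.

**Assumption 4.** The function $f$ is $\mu$-strongly convex and $L$-smooth, and its minimizer satisfies $\|x^\star\|\le R_0$.

We call $L/\mu$, $L_x/(\mu\kappa)$ and $L_y/(\mu\kappa^2)$ the *condition numbers*. Let $K\ge1$ be an upper bound on these three numbers and on $\kappa R_1$.

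Two changes of units will be useful.

- *Normalization* replaces $r$ by $\kappa r$ and $f_1$ by $f_1(x,y/\kappa)/\mu$. It gives $\mu=\kappa=1$, preserves the condition numbers, and multiplies $R_1$, $R_2$ and response errors by $\kappa$.
- *Dilation by $d$* replaces $r$ by $d\,r(x/d)$ and $f_1$ by $d^2f_1(x/d,y/d)$. It multiplies $x^\star$ and response errors by $d$, divides $R_2$ by $d$, and preserves $\mu,\kappa,L,L_x,L_y,R_1$.

Norms are Euclidean or operator norms, and $B_R$ is the closed ball of radius $R$ about the origin. Derivatives of Lipschitz gradients are understood almost everywhere. The notation $O(\cdot)$ hides only absolute constants.

## III. Proposed Framework

This section defines the minimax error and describes the three algorithms that attain it.

### A. Queries and the Minimax Error

As in [1], $y$ is an *$\varepsilon$-inexact best response* ($\varepsilon$-IBR) to $x$ if $\|y-r(x)\|\le\varepsilon$. The leader knows $f_1$, $\varepsilon>0$ and all the constants above. She adaptively queries $x_1,\dots,x_N\in\mathbb R^n$, receives an $\varepsilon$-IBR to each, and outputs $\hat x$. Her computation is unrestricted. The responses may depend on the history, although our lower bounds use followers that are fixed functions of $x$.

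**Definition 1.** The *minimax error* is
$$\mathcal E\triangleq\inf_{\text{leaders}}\ \sup_{\text{games, responses}}\ \mathbb E\,[f(\hat x)-f(x^\star)],$$
where the games satisfy Assumptions 1–4 with the given constants. The infimum is over either deterministic or randomized leaders.

To treat both cases together, put $\gamma=\max\{1-\kappa R_1,0\}$ and
$$\theta=\sqrt{\min\Big\{1,\frac{\log N}{n}\Big\}},\qquad \tau=\begin{cases}\theta^2&\text{for deterministic leaders,}\\ \theta&\text{for randomized leaders.}\end{cases}$$
The lower bounds hold for all $N\ge2$. The upper bounds assume
$$N\ge(3nT)^2,\qquad T\triangleq\big\lceil4K\log\big(e+R_0/(\kappa\varepsilon)\big)\big\rceil.\tag{1}$$

### B. Three Inexact Gradients

Our sampling directions come from a classical way of approximating the ball by polytopes (see, e.g., [7]). Let $k=\min\{n,\lfloor\frac12\log_5N\rfloor\}$, which is of order $n\theta^2$. Split the coordinates into $\lceil n/k\rceil$ blocks of size at most $k$. In the unit sphere of each block, choose a $\frac12$-net with at most $5^k$ points. Let $V$ be the union of these nets. Some block carries at least a fraction $k/(2n)$ of $\|z\|^2$, so for all $z$,
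$$\|z\|\le O(1/\theta)\max_{v\in V}|\langle z,v\rangle|.\tag{2}$$
Moreover, $|V|\le n\sqrt N$ and $\log(2|V|)=O(n\theta^2)$.

Let $U=I$ for a deterministic leader, and let $U$ be a fresh Haar-distributed orthogonal matrix for a randomized leader. Given $\delta>0$ and approximate values $\hat\psi$ of a function $\psi$, define
$$\zeta_v=\frac{\hat\psi(x+\delta Uv/\theta)-\hat\psi(x-\delta Uv/\theta)}{2\delta/\theta},\qquad \widehat\nabla\psi(x)\in\arg\min_g\max_{v\in V}|\zeta_v-\langle g,Uv\rangle|.$$

Each algorithm starts at $x^0=0$ and iterates $x^{t+1}=x^t-g_{x^t}/L$. At a point $x$, the leader first obtains a response $y$, then draws $U$, and uses one of the following estimates.

- **(G1)** $g_x=D_1f_1(x,y)+\widehat\nabla\psi(x)$, where $\psi=\langle D_2f_1(x,y),r(\cdot)\rangle$ is evaluated with responses in place of $r$.
- **(G2)** $g_x=\widehat\nabla f(x)$, where $f(x')$ is evaluated as $f_1(x',y')$ for the response $y'$ to $x'$.
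- **(G3)** $g_x=D_1f_1(x,y)$.

The estimate (G1) is that of [1] with different directions and a different fit. The estimate (G3) is the analogue of repeated gradient descent in performative prediction [8]. An iteration costs at most $3n\sqrt N$ queries for (G1) and (G2), and one query for (G3).

## IV. Main Results

Section IV-A proves the upper bounds. Section IV-B finds a direction that the queries do not reveal, and Section IV-C builds a game whose optimum lies in that direction. Section IV-D combines these results, and Section IV-E treats a scalar follower.

### A. Errors of the Inexact Gradients

The gain from randomization below comes from concentration of an odd function on the sphere, a mechanism also used in [6].

**Proposition 1.** *Suppose $\nabla\psi$ is $H$-Lipschitz, $\psi$ does not depend on $U$, and all sampled values have error at most $\Delta$. For an absolute constant $C_1$,*
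$$\big(\mathbb E\|\widehat\nabla\psi(x)-\nabla\psi(x)\|^2\big)^{1/2}\le C_1(\Delta/\delta+H\delta/\tau).$$

*Proof.* Define
$$e(v)=\frac{\psi(x+\delta v/\theta)-\psi(x-\delta v/\theta)}{2\delta/\theta}-\langle\nabla\psi(x),v\rangle.$$
This function is odd and $(H\delta/\theta)$-Lipschitz on $B_1$. The fit $\widehat\nabla\psi(x)$ has residual no larger than that of $\nabla\psi(x)$. Hence (2) gives
$$\|\widehat\nabla\psi(x)-\nabla\psi(x)\|\le O(1/\theta)\Big(\theta\Delta/\delta+\max_{v\in V}|e(Uv)|\Big).$$
The maximum is at most $H\delta/\theta$, which proves the deterministic case.

In the randomized case, each $e(Uv)$ has mean zero. By concentration on the sphere [9, Theorem 5.1.4], its sub-Gaussian norm is $O(H\delta/(\theta\sqrt n))$. Since $\log(2|V|)=O(n\theta^2)$, a union bound gives $\mathbb E\max_ve(Uv)^2=O(H^2\delta^2)$. ∎

**Proposition 2.** *Let $m\ge1$ and assume (1). Then*
$$\mathcal E\le O(K^4)\,\mu\min\{R_0,\kappa\varepsilon/(\tau+\gamma)\}^2.$$
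*If also $\kappa^2R_2\varepsilon\le c_0\tau$, where $c_0=1/(16C_1^2)$, then $\mathcal E\le O(K^4)\,\mu\min\{R_0,\kappa\varepsilon\}^2$.*

*Proof.* Normalize so that $\mu=\kappa=1$. Suppose that, conditionally on the past,
$$\big(\mathbb E\|g_x-\nabla f(x)\|^2\big)^{1/2}\le(1-q)\|\nabla f(x)\|+B\tag{3}$$
for some $q\in(0,1]$. By convexity, the square of the right-hand side is at most $(1-q)\|\nabla f(x)\|^2+B^2/q$. Smoothness gives
$$f(x-g_x/L)\le f(x)-\frac{\|\nabla f(x)\|^2-\|g_x-\nabla f(x)\|^2}{2L}.$$
Using $\|\nabla f(x)\|^2\ge2(f(x)-f(x^\star))$ and iterating, we obtain
$$\mathbb Ef(x^t)-f(x^\star)\le\tfrac12KR_0^2e^{-qt/K}+\frac{B^2}{2q^2}.\tag{4}$$
The first term is at most $K\varepsilon^2/2$ once $t\ge T/(2q)$. We now verify (3), taking $\delta=4C_1\varepsilon$.

For (G1), let $w=D_2f_1(x,y)$, so that $\|w\|\le\|\nabla f(x)\|+K\varepsilon$. Proposition 1 applies with $\Delta=\|w\|\varepsilon$ and $H=\|w\|R_2$. The error of $g_x$ is thus at most
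$$L_x\varepsilon+L_yR_1\varepsilon+\|w\|\big(\tfrac14+4C_1^2R_2\varepsilon/\tau\big).$$
If $R_2\varepsilon\le c_0\tau$, then (3) holds with $q=1/2$ and $B=O(K^2\varepsilon)$.

For (G2), Assumptions 1, 3 and 4 allow us to take $H=K$ and
$$\Delta=\varepsilon\big(\|\nabla f(x)\|+K\delta/\theta\big)+K\varepsilon^2/2.$$
Since $\tau\le\theta$, (3) holds with $q=1/2$ and $B=O(K\varepsilon/\tau)$. For both (G1) and (G2), $T$ iterations fit in the budget.

We use (G3) when $\gamma\ge\tau$. Its error is at most $R_1\|\nabla f(x)\|+K\varepsilon$, so (3) holds with $q=\gamma$ and $B=K\varepsilon$. Since $\tau\ge1/n$, it suffices to run $nT\le N$ iterations.

Finally, the output $0$ has error at most $KR_0^2/2$. Choosing the best of these guarantees proves both claims. ∎

### B. Hiding a Direction

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $\alpha>0$, define
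$$\pi(x)=\frac{x}{\|x\|}\int_0^{\|x\|}\chi(16\alpha v)\,dv,\qquad\pi(0)=0.$$
This map is the identity on $B_{1/(16\alpha)}$ and takes values in $B_{1/(8\alpha)}$. It satisfies $\|D\pi\|\le1$ and $\|D^2\pi\|=O(\alpha)$.

**Definition 2.** Let $u$ be a unit vector, and write $x_\perp=x-\langle u,x\rangle u$. A *mask of slope $\ell$* is a function $\phi$ of $x_\perp$ alone such that $\phi(0)=0$, $\|\nabla\phi\|\le\ell$, and $\nabla\phi$ is $\alpha$-Lipschitz. The associated *height* is $h(x)=\langle u,x\rangle-\phi(x)$.

We need the Lasry–Lions regularization [10]. If $\phi_0$ is bounded and $\ell$-Lipschitz on a Euclidean space, then
$$\phi_1(x)=\sup_z\inf_w\Big\{\phi_0(w)+\tfrac\alpha4\|z-w\|^2-\tfrac\alpha2\|x-z\|^2\Big\}$$
is $\ell$-Lipschitz, has an $\alpha$-Lipschitz gradient, and satisfies $0\le\phi_0-\phi_1\le\ell^2/\alpha$.

**Proposition 3.** *Let $\theta\le1/8$. Run a leader with a fixed cost $f_1$, and answer her queries by a fixed continuous map $r_0$. There are a unit vector $u$ and a mask $\phi$ such that, with probability at least $1/2$,*
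$$|h(\pi(x_i))|\le25\tau/\alpha,\qquad\|x_i-u\|^2\ge\tfrac34\quad(i\le N),\qquad\|\hat x-u\|^2\ge\tfrac34.\tag{5}$$
*The mask has slope $5\theta$ in the deterministic case and is zero in the randomized case.*

*Proof.* Let $S=\{0,\hat x,\pi(x_1),\dots,\pi(x_N)\}$, and draw $u$ uniformly from the sphere, independently of $S$. For any unit vector $v$, the spherical cap bound gives $\mathbb P(|\langle u,v\rangle|>4\theta)\le2e^{-8n\theta^2}=2N^{-8}$. Hence, with probability at least $1/2$,
$$|\langle u,x-x'\rangle|\le4\theta\|x-x'\|\qquad\text{for all }x,x'\in S.\tag{6}$$
Since $\pi$ preserves directions, (6) gives $|\langle u,x\rangle|\le\|x\|/2$ for the output and for every query. These points therefore satisfy $\|x-u\|^2\ge\|x\|^2-\|x\|+1\ge3/4$.

For a randomized leader, Fubini's theorem provides a fixed $u$ for which (6) has probability at least $1/2$. With $\phi=0$, we then have $|h(\pi(x_i))|\le4\theta/(8\alpha)$.

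For a deterministic leader, $S$ is fixed, and we choose $u$ satisfying (6). Then $\|x_\perp-x'_\perp\|\ge\frac{\sqrt3}2\|x-x'\|$ on $S$. The rule $x_\perp\mapsto\langle u,x\rangle$ is therefore well defined and $5\theta$-Lipschitz on the projection of $S$. By McShane's theorem [11] and truncation, it extends to a bounded $5\theta$-Lipschitz function $\phi_0$ on $u^\perp$. Put $\phi(x)=\phi_1(x_\perp)-\phi_1(0)$. Since $\phi_0(0)=0$, we obtain $|h|\le25\theta^2/\alpha$ on $S$. ∎

We apply Proposition 3 to the follower who plays $r_0(x)$ whenever this is an admissible inexact response, and plays $r(x)$ otherwise. If $r_0$ is admissible at every query of the run against $r_0$, then by induction the run against this follower is identical.

### C. Hard Games with Bounded Sensitivity

The starting point is the isometry $r(x)=(x_\perp,\langle u,x\rangle)$ with the cost $\frac12\|y_1\|^2+\frac12(y_2-1)^2$. It gives $f=\frac12\|x-u\|^2$ and $\kappa R_1=1$, and it looks like $(x,0)$ wherever $\langle u,x\rangle$ is small. Assumption 3 holds with equality in this game, which leaves no room for a mask. We create room by shifting and bending the response. We also add terms to the cost that nearly vanish on the graph of $r$ but shorten $D_2f_1$ there.

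**Proposition 4.** *There is an absolute constant $c_1>0$ with the following property. For all $\alpha,\eta\in(0,c_1]$, there are a cost $f_1$ on $\mathbb R^n\times\mathbb R^{n+1}$ and a continuous map $r_0$, both depending only on $n,\alpha,\eta$. For every unit vector $u$ and every mask of slope $\ell=c_1\sqrt{\alpha\eta}$, there is a response $r$ such that $(f_1,r)$ satisfies Assumptions 1–4 with*
$$\mu=\kappa=1,\quad L,L_x,L_y=O(1),\quad R_1=1-\frac{\eta}{400},\quad R_2=O(\alpha),\quad x^\star=u,$$
*and, for all $x$,*
$$\|r(x)-r_0(x)\|=O\big(\eta+|h(\pi(x))|\big).\tag{7}$$

*Proof.* We construct a game and normalize it at the end. The implied constants do not depend on $c_1$, which is taken sufficiently small. Set
$$\sigma=\alpha+\eta,\qquad\lambda=\sqrt{1-\sigma},\qquad\nu=\frac1{40},\qquad\beta=\frac{\alpha^2+2\nu\alpha\lambda^2}{\lambda^4},$$
$$a(h)=\eta+\lambda^2h+\alpha h^2,\qquad b(h)=\frac{\sin(4\alpha h)}{4\alpha}.$$

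*Step 1: The response.* On $B_{1/(8\alpha)}$, where $|h(x)|\le1/(4\alpha)$, define
$$\bar r(x)=\big(\lambda x-a(h(x))u/\lambda,\ b(h(x))\big).$$
Let $r=\bar r\circ\pi$ and $r_0=(\lambda\pi,0)$. Then (7) is immediate. The first derivatives of $a,b,h,\pi$ are $O(1)$ on the relevant ranges, and their second derivatives are $O(\alpha)$. Thus $Dr$ is $O(\alpha)$-Lipschitz.

For a vector $\xi=\xi_\perp+\xi_uu$, the image $D\bar r\,\xi$ has component $\lambda\xi_\perp$ in $u^\perp$. Its two remaining coordinates are
$$\xi_u\big(-2\alpha h/\lambda,\ \cos(4\alpha h)\big)+\langle\nabla\phi,\xi_\perp\rangle\big(a'/\lambda,\ -b'\big).$$
The first pair has norm at most $1$, because $|2\alpha h/\lambda|\le|\sin(4\alpha h)|$. The second pair has norm at most $2$. By Cauchy–Schwarz,
$$(|\xi_u|+2\ell\|\xi_\perp\|)^2\le(1+4\ell^2/\sigma)(\xi_u^2+\sigma\|\xi_\perp\|^2).$$
Adding $\lambda^2\|\xi_\perp\|^2$ and using $\|D\pi\|\le1$ gives
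$$\|Dr\|^2\le1+4\ell^2/\sigma\le1+4c_1^2\eta.\tag{8}$$

*Step 2: The cost.* For independent variables $x,z\in\mathbb R^n$ and $h\in\mathbb R$, write $s=h-1$ and let
$$G(x,z,h)=\tfrac12\|x-z\|^2+\tfrac12s^2+\nu s^2\langle x-z,z\rangle+\tfrac12s(\beta+\nu h)\big(\|z\|^2-a(h)^2\big).$$
For $y=(y_1,y_2)\in\mathbb R^n\times\mathbb R$, define
$$\begin{aligned}f_1(x,y)={}&\tfrac12\|x\|^2+M(\|x\|-2)_+^2\\&+\chi\Big(\frac{\|x\|}3\Big)\chi\Big(\frac{\|y\|}{20}\Big)\Big[G\big(x,\lambda^2x-\lambda y_1,b^{-1}(y_2)\big)-\tfrac12\|x\|^2\Big].\end{aligned}$$
Here $M$ is an absolute constant chosen in Step 5, and $b^{-1}(y_2)=\arcsin(4\alpha y_2)/(4\alpha)$ is needed only for $|y_2|\le40$. This cost does not involve $u$ or $\phi$. Its last term has first and second derivatives of size $O(1)$. Hence $L_x$, $L_y$ and $\|D_2f_1\|$ are $O(1)$, independently of $M$.

*Step 3: The cost under the best response.* Let $x\in B_6$ and $y=r(x)$. Then $\pi(x)=x$ and $\|y\|<20$, and the arguments of $G$ are $h=h(x)$ and $z=a(h)u$. Put $\rho=\|x_\perp\|$ and $j=\eta-\alpha h$. The identity $h-a(h)=sj$ gives $x-z=x_\perp+(sj+\phi)u$. The value of $G$ is therefore
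$$F(x)=\tfrac12\rho^2+P(h)+\phi\,Q(h)+\tfrac12\phi^2,$$
where
$$P=\tfrac12s^2(1+j^2)+\nu s^3ja,\qquad Q=sj+\nu s^2a.$$

On $B_6$, the mask and its first two derivatives are $O(\sigma)$, and $P''=1+O(\sigma)$. At $x=u$ we have $\rho=\phi=s=0$. Consequently,
$$\nabla^2F=I+O(\sigma)\ \text{ on }B_6,\qquad\nabla F(u)=0.\tag{9}$$
Differentiation gives
$$\nabla F=(P'+\phi Q')u+x_\perp+(Q+\phi-P'-\phi Q')\nabla\phi.$$
Here $P'=s\omega_0$, with
$$\omega_0=1+j^2-\alpha sj+3\nu sja+\nu s^2(ja'-\alpha a).$$
Let $\Gamma=\ell\rho(|s|+\rho)$. Since $|\phi|\le\ell\rho$, $\nabla\phi\perp u$ and $Q=O(|s|)$, we obtain
$$\|\nabla F\|^2=\rho^2+s^2\omega_0^2+O(\Gamma).\tag{10}$$

*Step 4: Sensitivity on $B_3$.* On this ball, $|h|\le4$ and $0\le\nu s^2\le1$. At the arguments found in Step 3,
$$-\nabla_zG=(1-\nu s^2)(x_\perp+\phi u)+s\omega_1u,\qquad\partial_hG=s\omega_2+2\nu sa\phi,$$
where
$$\omega_1=(1-\nu s^2)j-(\beta+\nu)a,\qquad\omega_2=1+2\nu sja-(\beta+\nu h)aa'.$$
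Since $D_2f_1=(-\lambda\nabla_zG,\ \partial_hG/b')$, it follows that
$$\|D_2f_1\|^2\le(1-\sigma)\rho^2+s^2\big(\omega_1^2+\omega_2^2/b'^2\big)+O(\Gamma).\tag{11}$$

To compare (10) with (11), consider the following polynomial in $h$:
$$\omega_0-\omega_2=j^2-\alpha sj+\nu sja+\nu s^2(ja'-\alpha a)+(\beta+\nu h)aa'.$$
Its constant term is $\eta(\nu+O(\sigma))$. Its linear coefficient is $\beta\lambda^4-\alpha^2-2\nu\alpha\lambda^2+O(\eta)$, which is $O(\eta)$ by the choice of $\beta$. The polynomial equals $\nu h^2$ when $\alpha=\eta=0$, so its higher-order terms sum to $(\nu+O(\sigma))h^2$.

Put $W=\eta+h^2\le17$. Since $\eta|h|\le\sqrt\eta\,W$, we conclude that
$$\omega_0-\omega_2=\nu W+O(\sqrt\sigma\,W).$$
Directly from the definitions,
$$\omega_0=1+O(\sigma),\qquad\omega_1=-\nu h+O(\eta+\sigma|h|),\qquad b'^{-2}=1+O(\alpha^2h^2).$$
Combining these estimates gives
$$\omega_0^2-\omega_1^2-\omega_2^2/b'^2=2\nu W-\nu^2W^2-\nu^2h^2+O(\sqrt\sigma\,W)\ge\nu W\ge\nu\eta.$$
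The choice of $\ell$ gives $\Gamma\le2c_1(\sigma\rho^2+\eta s^2)$. Subtracting (11) from (10), we find
$$\|\nabla F\|^2-\|D_2f_1\|^2\ge\sigma\rho^2+\nu\eta s^2-O(\Gamma)\ge\tfrac12\nu\eta(\rho^2+s^2).$$
By (10), we also have $\|\nabla F\|^2\le2(\rho^2+s^2)$. Hence
$$\|D_2f_1\|^2\le(1-\eta/160)\|\nabla F\|^2\qquad\text{on }B_3.\tag{12}$$

*Step 5: The whole space.* The function $(\|x\|-2)_+^2$ is convex and $2$-smooth, and its Hessian is at least $\frac23I$ outside $B_3$.

On $B_3$, we have $f=F+M(\|x\|-2)_+^2$, so $\nabla^2f\succeq\frac12I$ by (9). For $2\le\|x\|\le3$, (9) also gives $\langle\nabla F,x\rangle=\langle x-u,x\rangle+O(\sigma)>0$. The added radial term therefore only lengthens the gradient, and (12) holds with $f$ in place of $F$.

Outside $B_3$, we have $\nabla^2f\succeq(2M/3-O(1))I$ and $\|\nabla f\|\ge2M-O(1)$. Choose $M$ so that $\nabla^2f\succeq\frac12I$ and $\|\nabla f\|\ge2\|D_2f_1\|$ there.

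Thus $f$ is $\frac12$-strongly convex and $O(1)$-smooth, its minimizer is $u$, and Assumption 3 holds with $\kappa^2=1-\eta/160$. By (8), $\kappa^2\|Dr\|^2\le1-\eta/200$. Normalizing the game, and scaling $r_0$ along with $r$, completes the proof. ∎

### D. The Minimax Error for Strongly Convex and Smooth Cost

We write $X\asymp Y$ if $cY\le X\le CK^4Y$ for absolute constants $c,C>0$.

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ such that the following holds for deterministic and for randomized leaders, each with the corresponding $\tau$. Suppose $m\ge n+1$, the three condition numbers lie in $[C_0,K]$, $\kappa R_1\le K$, and $N$ satisfies (1).*

*(a) If $\kappa^2R_2\varepsilon\le c_0\tau$, then*
$$\mathcal E\asymp\mu\min\{R_0,\ \kappa\varepsilon\}^2.$$

*(b) If $\kappa^2R_2\varepsilon\ge C_0\tau$, then*
$$\mathcal E\asymp\mu\min\Big\{R_0,\ \frac{\kappa\varepsilon}{\tau+\max\{1-\kappa R_1,0\}}\Big\}^2.$$

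*The lower bounds hold for every $N\ge2$.*

*Proof.* Proposition 2 gives the upper bounds. For the lower bounds, normalize so that $\mu=\kappa=1$.

Let $d_0=\min\{R_0,\varepsilon\}$. Consider a scalar follower, the cost $f_1=\frac12\|x-ye_1\|^2$, and the two constant responses $r\equiv\pm d_0$. Here and below, unused follower coordinates are set to zero and do not enter the cost. Both games satisfy the assumptions, and $0$ is always an $\varepsilon$-IBR in both. The average of the two errors at any output is at least $d_0^2/2$. Therefore
$$\mathcal E\ge\tfrac12\min\{R_0,\varepsilon\}^2,\tag{13}$$
which proves (a).

For (b), let $A$ be a large absolute constant, and set
$$d=\min\Big\{R_0,\frac{\varepsilon}{A^3(\tau+\gamma)}\Big\},\qquad\eta=\frac{\varepsilon}{Ad},\qquad\alpha=\frac{A\tau}{\eta}.$$
It suffices to prove $\mathcal E\ge3d^2/16$. If $d\le\varepsilon$, this follows from (13). Otherwise,
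$$A^2(\tau+\gamma)\le\eta\le1/A,\qquad\alpha\le1/A,\qquad\tau\le A^{-3}.$$
For large $A$, we thus have $\alpha,\eta\le c_1$ and $\theta\le1/8$. In the deterministic case, we also have $5\theta=5\sqrt{\alpha\eta/A}\le c_1\sqrt{\alpha\eta}$. The masks of Proposition 3 are therefore allowed in Proposition 4.

Dilate the games of Proposition 4 by $d$. Their minimizers have norm $d\le R_0$. Their responses have Lipschitz constant $1-\eta/400\le1-\gamma\le R_1$. Their curvature is
$$O(\alpha/d)=O(A^2\tau/\varepsilon)\le R_2,$$
provided that $C_0$ is large compared with $A^2$. For large $C_0$, the remaining assumptions hold as well.

Fix a leader, and apply Proposition 3 in the undilated coordinates. This is possible because $f_1$ and $r_0$ do not depend on $(u,\phi)$. On the event (5), we have $|h(\pi(x_i))|\le25\eta/A$ for every $i$. By (7), each dilated answer has error $O(\eta d)=O(\varepsilon/A)\le\varepsilon$, so it is an $\varepsilon$-IBR.

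With probability at least $1/2$, the output in the dilated game thus satisfies $\|\hat x-du\|^2\ge3d^2/4$. Strong convexity gives an expected error of at least $3d^2/16$. ∎

The lower bound in (b) applies at every initial distance. A leader who starts within distance $\kappa\varepsilon/(\tau+\gamma)$ of the optimum cannot improve her worst-case guarantee by more than a factor depending on $K$.

### E. A Follower with One Variable

The jump does not need a high-dimensional follower. Under two extra restrictions, a cost with many small wells can take the place of the extra response coordinates.

**Theorem 2.** *Take $C_0$ sufficiently large, and keep the hypotheses of Theorem 1 other than $m\ge n+1$. Part (a) holds for every $m\ge1$. Part (b) holds for every $m\ge1$ if, in addition, $\kappa R_1\ge C_0$ and $\kappa R_2R_0\ge C_0$.*

*Proof.* Proposition 2 and (13) hold for every $m$. It remains to prove the lower bound in (b) for $m=1$, $\mu=\kappa=1$ and $\gamma=0$. Let $\alpha\le1/32$ be a small absolute constant. If $5\theta>\alpha$, then (13) suffices, so assume $5\theta\le\alpha$.

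Fix a maximal $\alpha$-separated subset $Z$ of the unit sphere. Define
$$p(\xi)=\xi\sin\big(\tfrac{\pi}{2}\chi(8\|\xi\|/\alpha)\big),\qquad J(x)=\sum_{z'\in Z}\|p(x-z')\|^2,\qquad f_1=\tfrac12\big(y^2+J(x)\big),$$
where $\frac\pi2$ denotes the right angle. The summands have disjoint supports of radius $\alpha/4$. Hence $0\le J\le\alpha^2/16$, $\nabla J=O(\alpha)$ and $\nabla^2J=O(1)$. Let $r_0=\sqrt{\|x\|^2+1-J}$, which is at least $1/2$.

Given $u$ and a mask of slope $\alpha$, choose $z\in Z$ with $\|z-u\|\le\alpha$. Write $\xi=x-z$, and put
$$F=\tfrac12(\|x\|^2+1)-h(\pi(x)),\qquad f=F+\chi(4\|x-u\|)\big(\tfrac12\|\xi\|^2-F\big).$$
We have $\nabla^2F=I+O(\alpha)$. On $B_2$, the difference $\frac12\|\xi\|^2-F=\langle x,u-z\rangle-\phi$ and its first two derivatives are $O(\alpha)$. Thus $\frac12I\preceq\nabla^2f\preceq2I$. Also, $f=\frac12\|\xi\|^2$ for $\|\xi\|\le\alpha$, so $f$ has minimum value $0$ at $z$.

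Let $r=\sqrt{2f-J}$, so that $f_1(x,r(x))=f(x)$. For $\|\xi\|<3\alpha/4$, we have
$$r=\|\xi\|\cos\big(\tfrac\pi2\chi(8\|\xi\|/\alpha)\big).$$
This function vanishes near $\xi=0$, and it has gradient $O(1)$ and Hessian $O(1/\alpha)$. For $\|\xi\|\ge\alpha/2$, we have $2f-J\ge\|\xi\|^2/4$. The same derivative bounds then follow from
$$\nabla r=\frac{\nabla f-\frac12\nabla J}{r},\qquad\nabla^2r=\frac{\nabla^2f-\frac12\nabla^2J-\nabla r\nabla r^\top}{r}.$$
Finally, $|D_2f_1|^2=r^2\le2f\le2\|\nabla f\|^2$. After normalization, all constants of this game are therefore absolute.

Choose $(u,\phi)$ by Proposition 3. On the event (5), we have $f=F$ at each query. Hence, before normalization,
$$|r(x_i)-r_0(x_i)|=\frac{2|h(\pi(x_i))|}{r(x_i)+r_0(x_i)}=O(\tau),$$
and $\|\hat x-z\|\ge1/2$. Now normalize, and dilate by $d=\min\{R_0,\varepsilon/(A\tau)\}$ for a large absolute constant $A$. The answers become $\varepsilon$-IBRs. The curvature $O(1/d)$ is at most $R_2$, because $R_2R_0\ge C_0$ and $R_2\varepsilon\ge C_0\tau$. The expected error is at least $d^2/16$. ∎

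## V. Examples and Comparison

### A. The Effect of the Inexactness

Take $\mu=\kappa=R_0=R_1=R_2=1$, $L=L_x=L_y=C_0$ and $m=n+1$, with $n$ large. For a deterministic leader with $N=n^3$ queries, we have $\tau=3\log n/n$. Theorem 1 gives an error of order $(\log n/n)^2$ at $\varepsilon=c_0\tau$, and of order $1$ at $\varepsilon=C_0\tau$.

Now take $\varepsilon=n^{-3/4}$ in the same class. A randomized leader reaches error $O(n^{-3/2})$ with $n^3$ queries. Every deterministic leader has worst-case error bounded below by an absolute constant, even with $\exp(n^{1/4}/C_0)$ queries.

### B. Tightness of the Earlier Guarantee

Theorem 1 and Corollary 1 of [1], with sampling radius $\delta$, require in particular that
$$\frac{\kappa\sqrt{4n+2}}4\Big(\frac\varepsilon\delta+\delta R_2\Big)<1.$$
For every $\delta$, this implies $\kappa^2R_2\varepsilon<1/n$. Suppose that the hypotheses of our Theorem 1 hold, $\kappa R_1\ge1$, $R_0\ge n\kappa\varepsilon$, and the budget is polynomial in $n$. A deterministic leader can then relax this restriction only by a factor of order $\log n$ before the error jumps. A randomized leader can relax it by a factor of order $\sqrt{n\log n}$.

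The experiments in [1] use quadratic costs, for which $R_2=0$. Such games lie below the threshold for every $\varepsilon$, so they cannot exhibit the jump.

## VI. Conclusions

Under the hypotheses of Theorem 1, two comparisons govern the accuracy available from inexact best responses. Comparing $\kappa^2R_2\varepsilon$ with $\tau$ decides which side of the threshold the problem is on. Comparing $1-\kappa R_1$ with $\tau$ decides the size of the jump. One of three gradient methods attains the minimax error in each regime. We have not determined the error inside the window $c_0\tau<\kappa^2R_2\varepsilon<C_0\tau$, its sharp dependence on the condition numbers, or its order for budgets smaller than (1).

## References

[1] Y. Li and S. Han. Solving strongly convex and smooth Stackelberg games without modeling the follower. arXiv:2303.06192, 2023.

[2] C. Maheshwari, J. Cheng, S. S. Sastry, L. Ratliff, and E. Mazumdar. Follower agnostic methods for Stackelberg games. arXiv:2302.01421.

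[3] Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.

[4] A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.

[5] D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč, and A. Gasnikov. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371.

[6] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.

[7] M. Kochol. Constructive approximation of a ball by polytopes. *Mathematica Slovaca*, 44:99–105, 1994.

[8] J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.

[9] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

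[10] J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 55:257–266, 1986.

[11] E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.
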